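# CONVERGENCE RATES OF MARKOV CHAINS FROM POLYNOMIAL DRIFT AND STATIONARY TAILS

Claude

*Autonomous unpublished manuscript*

Let a $\psi$-irreducible aperiodic Markov chain with invariant probability $\pi$ satisfy $PV\le V-cV^\alpha+b\mathbb 1_C$, with $C$ petite and $\alpha<1$. For $\alpha\ge0$, Jarner and Roberts obtained convergence of order $\alpha/(1-\alpha)$ in total variation. We show, without assuming reversibility, that the same inequality yields a rate governed by the tail of $V$ under $\pi$. A tail $O(y^{-\theta})$ gives the rate $O(n^{-\theta/(1-\alpha)})$ for any $\theta>0$, from $\pi$-almost every starting point, and from every point if $\theta\le1$. An exponential tail for $V^{1-\alpha}$ gives a stretched exponential rate from almost every point. For tail bounds obeying a growth condition, the rate is best possible, including the constant in its time scale. We also prove a converse for the $\pi$-averaged distance, and treat two Monte Carlo algorithms.

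*AMS subject classifications.* 60J05, 60J10.

*Key words and phrases.* Markov chains, drift conditions, polynomial convergence, invariant distribution, guided walk.

## 1. Introduction

This paper asks how fast a Markov chain must converge when it satisfies a polynomial drift condition and the tail of its invariant distribution is known. The second piece of information is routinely available in Markov chain Monte Carlo, where the invariant distribution is chosen in advance.

Let $P$ be a $\psi$-irreducible aperiodic transition kernel with invariant probability $\pi$, and suppose that

$$PV\le V-cV^\alpha+b\mathbb 1_C \tag{1}$$

for a finite function $V\ge1$, constants $b,c>0$ and a petite set $C$. For $0\le\alpha<1$, Theorem 3.6 of Jarner and Roberts (2002) gives, for every $x$,

$$\|P^n(x,\cdot)-\pi\|_{V^\eta}=o\big(n^{-(\alpha-\eta)/(1-\alpha)}\big),\qquad 0\le\eta\le\alpha. \tag{2}$$

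Their parameter $\beta$ is $(1-\eta)/(1-\alpha)$.

Our main result, Theorem 3.2, strengthens (2) and allows any real $\alpha<1$. Let $v\ge1$ be nonincreasing and unbounded on $(0,1]$, with $\pi(V>v(u))\le u$, and define $\varepsilon(t)$ by

$$\int_{\varepsilon(t)}^1 v(u)^{1-\alpha}\,\frac{du}{u}=t. \tag{3}$$

Then, for each $0<\gamma<c$ and $\pi$-almost every $x$,

$$\|P^n(x,\cdot)-\pi\|=O(\varepsilon(\gamma n)). \tag{4}$$

The theorem also gives bounds in weighted norms and a bound valid for every $x$. In particular, if $\pi(V>y)=O(y^{-\theta})$, then

$$\|P^n(x,\cdot)-\pi\|_{V^\eta}=O\big(n^{-(\theta-\eta)/(1-\alpha)}\big),\qquad 0\le\eta<\theta, \tag{5}$$

for almost every $x$, and for every $x$ if $\theta\le1$. Statement (2) is what results from using only the moment $\pi(V^\alpha)<\infty$ that (1) supplies. In (5) there is no upper limit on $\theta$, and no drift condition for higher powers of $V$ has to be checked. Nor is (4) confined to polynomial rates. Foster's condition ($\alpha=0$) and $\pi(e^{aV})<\infty$ give the bound $\exp\{-(1-o(1))\sqrt{2acn}\}$ for almost every $x$.

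The result of Jarner and Roberts rests on Tuominen and Tweedie (1994). It was extended to concave drift terms by Douc, Fort, Moulines and Soulier (2004), and made quantitative by Douc, Moulines and Soulier (2007), Andrieu, Fort and Vihola (2015) and Cañizo and Mischler (2023). In that theory the rate is read off from the drift term. Its bounds on $P^n(x,\cdot)-P^n(y,\cdot)$ can be integrated against $\pi(dy)$, and for $\alpha>0$ this essentially accounts for the range $\theta\le1$ of (5). The method stops there, because those bounds are themselves only of order $1/(1-\alpha)$.

The closest precedent for (4) is the theory of weak Poincaré inequalities of Röckner and Wang (2001). For reversible processes, a drift condition yields such an inequality with a profile given by a stationary tail; see Bakry, Cattiaux and Guillin (2008), Cattiaux, Gozlan, Guillin and Roberto (2010) and Andrieu, Lee, Power and Wang (2022b). The first of these also treats nonsymmetric diffusions, through a weighted inequality and a local Poincaré inequality. We need neither reversibility nor a Dirichlet form. The device of discarding a set of small stationary mass goes back to Lovász and Simonovits (1993), and integrals like (3) occur in Lovász and Kannan (1999). Stationary tails are used for *lower* bounds by Hairer (2009), Brešar and Mijatović (2024) and Brešar, Mijatović and Roberts (2025).

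Section 2 fixes notation and collects regeneration estimates. Section 3 proves the main theorem. Section 4 shows that, under a growth condition on $v$, the bound is matched for every $\gamma>c$ by some chain, and gives the converse. Section 5 treats the independence sampler and a nonreversible sampler, the guided walk.

## 2. Definitions and regeneration

The state space $(E,\mathcal E)$ is countably generated, and terminology follows Meyn and Tweedie (1993). For a signed measure $\mu$ we write $\|\mu\|_f=\sup_{|g|\le f}|\mu(g)|$ and $\|\mu\|=\|\mu\|_1$. Put

$$d_n(x)=\|P^n(x,\cdot)-\pi\|,$$

which is measurable in $x$ and nonincreasing in $n$.

By *condition* (D) we mean that $P$ is $\psi$-irreducible and aperiodic, has an invariant probability $\pi$, and satisfies (1) with $V:E\to[1,\infty)$, $b,c>0$, $C$ petite and $-\infty<\alpha<1$. When $\alpha\ge0$, the existence of $\pi$ and the bound $\pi(V^\alpha)<\infty$ follow from the other assumptions [Meyn and Tweedie (1993), Theorem 14.0.1]. In that case (D) is exactly the hypothesis of Jarner and Roberts. We set

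$$p=\frac1{1-\alpha},\qquad W=V^{1-\alpha}.$$

An *envelope* for $V$ is a nonincreasing unbounded function $v:(0,1]\to[1,\infty)$ such that $\pi(V>v(u))\le u$ for all $u$. One always exists: the *standard envelope* is the larger of $\inf\{y\ge1:\pi(V>y)\le u\}$ and $1+\log(1/u)$. Given an envelope, let

$$w=v^{1-\alpha},\qquad T(u)=\int_u^1w(y)\,\frac{dy}y .$$

The function $\varepsilon$ in (3) is the inverse of $T$, and it decreases to $0$. The letter $K$ denotes finite constants that do not depend on $x$ or $n$ and may change from line to line.

We use the splitting construction of Nummelin (1984). Enlarging $C$, we may suppose that it is small and that $\psi(C)>0$. By aperiodicity there are an integer $m$, a probability $\nu$ with $\nu(C)>0$, and constants $\delta_k>0$ such that

$$P^k(x,\cdot)\ge\delta_k\mathbb 1_C(x)\nu,\qquad k\ge m; \tag{6}$$

see Sections 5.4 and 5.5 of Meyn and Tweedie (1993). Define

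$$s=\delta_m\mathbb 1_C,\qquad R=P^m-s\otimes\nu,\qquad S_{km+i}=R^kP^i\ \ (0\le i<m),\qquad \Gamma=\sum_{n\ge0}S_n .$$

Thus $S_n$ is the part of $P^n$ that has not yet regenerated. We have $S_{n+1}\le S_nP$ and $S_n\le P^n$. The function $S_n1$ is nonincreasing in $n$, and $S_{n+k}=S_nS_k$ when $m$ divides $n$. Decomposing at the first regeneration gives

$$P^n(x,\cdot)=S_n(x,\cdot)+\sum_{1\le k\le n/m}R^{k-1}s(x)\,\nu P^{n-km},\qquad \sum_{k=1}^jR^{k-1}s=1-R^j1. \tag{7}$$

Since $\pi=\pi P^m\ge\pi(s)\nu$ and $\pi(s)>0$, we have $\nu\le K\pi$. Hence

$$P^n(x,\cdot)\le S_n(x,\cdot)+K\pi. \tag{8}$$

The ergodic theorem for aperiodic positive chains gives $d_n\to0$ $\pi$-almost everywhere, so $\|\nu P^n-\pi\|\to0$.

The next lemma is standard in substance. Estimates like (b) go back to Aspandiiarov, Iasnogorodski and Menshikov (1996), whose work includes negative $\alpha$.

**LEMMA 2.1.** *Assume* (D).

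(a) $\Gamma\mathbb 1_C\le K$.

(b) $S_nV^\eta\le KV\,(n+1)^{-p(1-\eta)}$ *for $0\le\eta\le1$.*

(c) *If $h:E\to[0,\infty]$ and $\pi(h)<\infty$, then $\Gamma h<\infty$ $\pi$-almost everywhere.*

**PROOF.** (a) Let $g=\sum_{i<m}P^i\mathbb 1_C$. By (6), $P^{2m}s\ge\delta_{2m-i}\nu(s)P^i\mathbb 1_C$ for $i<m$. Together with (7), this gives

$$g\le KP^{2m}s\le K(s+Rs+R^2s).$$

As $\sum_kR^ks\le1$, the function $\Gamma\mathbb 1_C=\sum_kR^kg$ is bounded.

(b) Iterating (1) gives $RV\le P^mV\le V-cV^\alpha+bg$. Put $U=V+b\Gamma\mathbb 1_C$. Then $V\le U\le KV$, and for some $c_1>0$,

$$RU\le U-cV^\alpha\le U-c_1U^\alpha .$$

In particular $R^kU\le U$ and $\sum_kR^kU^\alpha\le U/c_1$. We claim that $R^k1\le KUk^{-p}$ for $k\ge1$.

If $\alpha\le0$, then $1\le U/y+(U/y)^\alpha$ for every $y>0$. Hence

$$kR^k1\le\sum_{j<k}R^j1\le kU/y+y^{-\alpha}U/c_1,$$

and $y=k^p$ proves the claim.

If $\alpha>0$, put $Y=U^{1/p}$. Concavity gives $(RU)^{1/p}\le Y-c_1/p$. By Minkowski's inequality, $R(Y+t+c_1/p)^p\le(Y+t)^p$ for $t\ge0$. Thus $R^k(Y+kc_1/p)^p\le U$, which again proves the claim.

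Now (b) follows from Hölder's inequality $R^kU^\eta\le U^\eta(R^k1)^{1-\eta}$ and from $PV^\eta\le(1+b)V^\eta$.

(c) Iterating $\pi=\pi R+\pi(s)\nu$ and using $R^k1\to0$, we get $\pi=\pi(s)\sum_k\nu R^k$. Therefore $\nu R^j\Gamma h\le m\pi(h)/\pi(s)$ for each $j$. So $\Gamma h$ is finite almost everywhere for each measure $\nu R^j$, and hence for $\pi$. $\square$

## 3. Drift conditions and stationary tails

We work with $D_n=d_n+S_n1$, which is at most $3$ and nonincreasing in $n$. The following lemma says that a block of about $Lr/c$ steps reduces $D$ below $e^{-L}$, apart from an error caused by visits to $\{W>r\}$. We make no attempt to control those visits through the drift condition. Their cost will be bounded by stationarity.

**LEMMA 3.1.** *Assume* (D) *and let $0<\gamma<c$. There are positive constants $L,r_0,K$ with the following property. For each $r\ge r_0$ there are a positive multiple $M(r)\le Lr/\gamma$ of $m$ and a function*

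$$g_r=\sum_{k\ge0}\omega_kP^k\mathbb 1_{\{W>r\}},\qquad 0\le\omega_k\le c/r,\quad\sum_k\omega_k\le1, \tag{9}$$

*such that, for every multiple $n\ge0$ of $m$,*

$$D_{n+M(r)}\le\tfrac12e^{-L}D_n+K\{P^ng_r+\pi(g_r)\}. \tag{10}$$

**PROOF.** Take $r>\max(c,3m)$ and let $G=\min(V/r^p,1)$. On $\{W\le r\}$ we have $G=V/r^p$ and $V^\alpha\ge V/r$. On $\{W>r\}$ we have $PG\le1=G$. So (1) gives, on all of $E$,

$$PG\le(1-c/r)G+(c/r)\mathbb 1_{\{W>r\}}+br^{-p}\mathbb 1_C .$$

Apply $S_k$ to this inequality and iterate, using $S_{k+1}\le S_kP$, $S_k\le P^k$ and Lemma 2.1(a). For every $N\ge0$,

$$S_NG\le e^{-cN/r}+g_r+Kr^{-p}, \tag{11}$$

where $g_r$ is given by (9) with $\omega_k=(c/r)(1-c/r)^{N-1-k}$ for $k<N$ and $\omega_k=0$ otherwise.

For $L\ge3\gamma$, put

$$M=m\lfloor Lr/(\gamma m)\rfloor,\qquad J=m\lceil r/m\rceil,\qquad N=M-2J\ge(L/\gamma-3)r .$$

Lemma 2.1(b) gives $S_J1\le KG$, and so $S_{N+J}1\le KS_NG$.

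Consider (7) with $n=M$. The measures $\nu P^{M-km}$ with $km\le N+J$ are within $\|\nu P^J-\pi\|$ of $\pi$. The other terms have total mass $S_{N+J}1(x)$. Thus $d_M\le2S_{N+J}1+\|\nu P^J-\pi\|$, and (11) yields

$$D_M\le K_0\big(e^{3c-cL/\gamma}+r^{-p}+g_r\big)+\|\nu P^J-\pi\|,$$

where $K_0$ depends on neither $L$ nor $r$. Since $c/\gamma>1$, we can choose first $L$ and then $r_0$ so that

$$D_M\le\tfrac12e^{-L}+K_0g_r,\qquad r\ge r_0. \tag{12}$$

The measure $P^n(x,\cdot)-\pi$ has total mass zero and $m$ divides $n$, so

$$d_{n+M}(x)\le\int|P^n(x,\cdot)-\pi|(dy)\,d_M(y),\qquad S_{n+M}1=S_nS_M1 .$$

Insert (12) in both expressions. Bounding $|P^n(x,\cdot)-\pi|$ by $P^n(x,\cdot)+\pi$, and $S_n$ by $P^n$, in the terms containing $g_r$ gives (10). $\square$

**THEOREM 3.2.** *Assume* (D). *Let $v$ be an envelope for $V$, let $0<\gamma<c$, and write $\varepsilon_n=\varepsilon(\gamma n)$.*

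(i) *We have $\int\pi(dx)\|P^n(x,\cdot)-\pi\|\le K\varepsilon_n$. Moreover, for every $\eta\ge0$, every $A\ge1$ and every probability $\mu\le A\pi$,*

$$\|\mu P^n-\pi\|_{V^\eta}\le KA\int_0^{\varepsilon_n}v(u)^\eta\,du. \tag{13}$$

(ii) *For $\pi$-almost every $x$, $\|P^n(x,\cdot)-\pi\|=O(\varepsilon_n)$. If $f\ge1$ is any measurable function with $\pi(f>y)=O(y^{-q})$ for some $q>1$, then for $\pi$-almost every $x$,*

$$\|P^n(x,\cdot)-\pi\|_f=O\big(\varepsilon_n^{1-1/q}\big). \tag{14}$$

(iii) *For each $0\le\eta<1$, all $x\in E$ and all $n\ge1$,*

$$\|P^n(x,\cdot)-\pi\|_{V^\eta}\le K\left\{\int_0^{\varepsilon_n}v(u)^\eta\,du+V(x)\,n^{-(1-\eta)/(1-\alpha)}\right\}. \tag{15}$$

**PROOF.** Fix $\gamma'\in(\gamma,c)$, put $\lambda=\gamma'/\gamma$, and apply Lemma 3.1 with $\gamma'$. Let $u_j=e^{-Lj}$, and let $r_j$ be the least power $\lambda^l$, $l\ge0$, that is at least $w(u_j)$. Since $v$ is unbounded, $r_j\ge r_0$ for all $j$ from some $j_0\ge1$ onward. Define $n_{j_0}=0$ and $n_{j+1}=n_j+M(r_j)$. Then

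$$\gamma M(r_j)\le Lw(u_j)\le\int_{u_{j+1}}^{u_j}w(u)\,\frac{du}u,$$

so $\gamma n_j\le T(u_j)$. Consequently

$$u_j\le e^L\varepsilon_n\qquad\text{whenever }n_j\le n<n_{j+1}. \tag{16}$$

Also $\pi(g_{r_j})\le\pi(W>r_j)\le u_j$. Dividing (10) by $u_{j+1}$ therefore gives

$$\frac{D_{n_{j+1}}}{u_{j+1}}\le\frac12\,\frac{D_{n_j}}{u_j}+K+K\,\frac{P^{n_j}g_{r_j}}{u_j}. \tag{17}$$

*Proof of* (i). Integrating (17) against $\pi$ shows that $\pi(D_{n_j})/u_j$ is bounded. By monotonicity and (16),

$$\pi(D_n)\le K\varepsilon_n, \tag{18}$$

which contains the first assertion.

If $\mu\le A\pi$, then $\|\mu P^n-\pi\|\le KA\varepsilon_n$ and $|\mu P^n-\pi|\le A\pi$. So, for any $y\ge0$,

$$\|\mu P^n-\pi\|_{V^\eta}\le KAy\varepsilon_n+A\pi\big((V^\eta-y)^+\big).$$

Take $y=v(\varepsilon_n)^\eta$. Under $\pi$, the function $V$ is stochastically dominated by $v(\xi)$, with $\xi$ uniform on $(0,1)$. Hence both $y\varepsilon_n$ and $\pi((V^\eta-y)^+)$ are at most $\int_0^{\varepsilon_n}v^\eta$. This proves (13). As $\gamma$ was arbitrary, (13) and (18) also hold with $\gamma'$ in its place.

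*Proof of* (ii). By (8) and (9),

$$P^ng_r\le K\pi(W>r)+(c/r)\,\Gamma\mathbb 1_{\{W>r\}}. \tag{19}$$

Define

$$h=\sum_{l\ge0}\frac{\mathbb 1_{\{W>\lambda^l\}}}{\lambda^l\,\pi(W>\lambda^l)},$$

with the conventions $0/0=0$ and $1/0=\infty$. Then $\pi(h)<\infty$, so $\Gamma h(x)<\infty$ for almost every $x$ by Lemma 2.1(c). Each $r_j$ is a power of $\lambda$, so at such an $x$ inequality (19) gives

$$P^{n_j}g_{r_j}(x)\le\{K+c\,\Gamma h(x)\}\,u_j .$$

By (17), $D_{n_j}(x)/u_j$ is bounded. Hence $d_n(x)=O(\varepsilon_n)$ by (16).

For (14), put $\zeta=1-1/q$ and note that $\pi((f-y)^+)\le Ky^{1-q}$ for $y\ge1$. By (8),

$$\|P^n(x,\cdot)-\pi\|_f\le y\,d_n(x)+Ky^{1-q}+S_nf(x).$$

With $y=\varepsilon_n^{-1/q}$, the first two terms are $O(\varepsilon_n^\zeta)$ almost everywhere. It remains to bound $S_nf$.

Choose increasing positive multiples $N_l$ of $m$ such that $N_{l+1}/N_l$ tends to a limit in $(1,\sqrt\lambda)$. Put $t_l=\varepsilon(\gamma'N_l)$, so that $\pi(S_{N_l}1)\le Kt_l$ by (18). For $n\ge N_{l+1}$, monotonicity gives

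$$S_n1\le\frac m{N_{l+1}-N_l}\sum_{k\ge0}R^kS_{N_l}1\le\frac K{N_l}\,\Gamma S_{N_l}1 .$$

Set

$$y_l=(N_l/t_l)^{1/q},\qquad h_l=\frac{y_l}{N_l}S_{N_l}1+(f-y_l)^+ .$$

Then $S_nf\le K\Gamma h_l$ for $n\ge N_{l+1}$, and $\pi(h_l)\le K(t_l/N_l)^\zeta$. Since $\sum_lN_l^{-\zeta}<\infty$, the function $h_*=\sum_lt_l^{-\zeta}h_l$ is $\pi$-integrable.

If $l$ is large and $N_{l+1}\le n<N_{l+2}$, then $\gamma'N_l\ge\gamma n$, and so $t_l\le\varepsilon_n$. Thus $S_nf\le K\varepsilon_n^\zeta\,\Gamma h_*$ for all large $n$. Lemma 2.1(c) completes the proof of (14).

*Proof of* (iii). We may assume $\int_0^1v^\eta<\infty$, so that $\pi(V^\eta)<\infty$. By (7),

$$P^n(x,\cdot)-\pi=S_n(x,\cdot)-S_n1(x)\,\pi+\sum_{1\le k\le n/m}R^{k-1}s(x)\,(\nu P^{n-km}-\pi).$$

Let $j=\lfloor(1-\gamma/\gamma')n/m\rfloor$. For $k\le j$ we have $\gamma'(n-km)\ge\gamma n$. By (13), applied with $\mu=\nu$ and $\gamma'$, these terms contribute at most $K\int_0^{\varepsilon_n}v^\eta$.

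The terms with $k>j$, together with $S_n1(x)\pi$, contribute at most

$$K\pi(V^\eta)R^j1(x)\le KV(x)n^{-p}.$$

Finally, $S_nV^\eta(x)\le KV(x)n^{-p(1-\eta)}$ by Lemma 2.1(b). $\square$

For an irreducible chain on a countable space every point has positive $\pi$-measure, so (ii) then holds everywhere.

### 3.1. Polynomial and stretched exponential rates

**COROLLARY 3.3.** *Assume* (D).

(a) *If $\pi(V>y)=O(y^{-\theta})$ for some $\theta>0$, then* (5) *holds for $\pi$-almost every $x$, and for every $x$ when $\theta\le1$.*

(b) *If $\pi(V>y)=o(y^{-\theta})$ for some $\theta>0$, then* (5) *holds with $o$ in place of $O$ for $\pi$-almost every $x$, and for every $x$ when $\theta<1$.*

(c) *If $\pi(V^{1-\alpha}>r)=O(\exp(-ar^\delta))$ for some $a,\delta>0$, then for $\pi$-almost every $x$,*

$$\limsup_{n\to\infty}\frac{\log\|P^n(x,\cdot)-\pi\|}{n^{\delta/(1+\delta)}}\le-a^{1/(1+\delta)}\left(\frac{c(1+\delta)}\delta\right)^{\delta/(1+\delta)}. \tag{20}$$

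**PROOF.** In (a), $v(u)=Ku^{-1/\theta}$ is an envelope for large $K$, and it gives $\varepsilon(t)=O(t^{-p\theta})$. Apply Theorem 3.2(ii), with $f=V^\eta$ and $q=\theta/\eta$ if $\eta>0$. When $\theta\le1$, apply (15) instead.

In (b), the standard envelope is $o(u^{-1/\theta})$. Hence $\varepsilon(t)=o(t^{-p\theta})$, and the same argument applies.

In (c), take $w(u)=(a^{-1}\log(K/u))^{1/\delta}$ with $K$ large. Then, as $u\to0$,

$$T(u)\sim\frac{\delta}{1+\delta}\,a^{-1/\delta}\big(\log(1/u)\big)^{(1+\delta)/\delta}.$$

Invert this relation, apply Theorem 3.2(ii), and let $\gamma$ increase to $c$ along a sequence. $\square$

To recover (2), let $0\le\alpha<1$ and recall that $\pi(V^\alpha)<\infty$. For $\eta<\alpha$, use (b) with $\theta=\alpha$. For $\eta=\alpha$, use (15) with the standard envelope, for which $\int_0^1v^\alpha<\infty$.

## 4. Optimality

We now show that Theorem 3.2 cannot be improved in terms of $\alpha$, $c$ and $v$, apart from the boundary value $\gamma=c$, which we leave open. The construction needs a growth condition on $v$. For $\alpha>0$, this condition is a regular form of the integrability $\int_0^1v^\alpha<\infty$ that (1) imposes on the standard envelope.

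**THEOREM 4.1.** *Let $\alpha<1$ and $\gamma>c>0$. Let $v:(0,1]\to[1,\infty)$ be nonincreasing and unbounded. Suppose that $u^\kappa v(u)$ is nondecreasing near $0$ for some $\kappa>0$ with $\kappa\alpha<1$. Then there is an irreducible chain on $\mathbb N_0$ satisfying* (D) *with these $\alpha$ and $c$, and with $v$ an envelope for $V$, such that for every $x$ and $\eta\ge0$ there is $\delta>0$ with*

$$\|P^n(x,\cdot)-\pi\|_{V^\eta}\ge\delta\int_0^{\varepsilon(\gamma n)}v(u)^\eta\,du\qquad\text{for all large }n. \tag{21}$$

**PROOF.** We write $\asymp$ when a ratio is bounded above and below by positive constants. Fix $c'\in(c,\gamma)$. Choose $u_1$ so that $w(u_1)\ge2c'$ and the growth condition holds on $(0,u_1]$. On that interval $v$ is continuous, and $v(u)\le v(tu)\le t^{-\kappa}v(u)$ for $0<t\le1$. Since $\kappa\alpha<1$,

$$\Psi(u):=\int_0^uv(y)^\alpha\,dy\asymp u\,v(u)^\alpha,\qquad\text{that is,}\quad\frac{d\log\Psi}{d\log u}\asymp1 .$$

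Define $u_i$ and $w_i=w(u_i)$ recursively by

$$\Psi(u_{i+1})=(1-c'/w_i)\Psi(u_i).$$

Then $u_i\to0$, for otherwise $w_i$ would be bounded and $\Psi(u_i)$ would tend to $0$ geometrically. Put $V(0)=1$, and for $i\ge1$ put $V(i)=v(u_i)$ and $z_i=\Psi(u_i)/V(i)$. The sequence $z_i$ is strictly decreasing, and

$$\log\frac{u_i}{u_{i+1}}\asymp\frac1{w_i},\qquad0\le\log\frac{V(i+1)}{V(i)}\le\frac K{w_i},\qquad z_i\asymp\frac{u_i}{w_i}\asymp u_i-u_{i+1}. \tag{22}$$

From $i\ge1$, let the chain move to $i+1$ with probability $z_{i+1}/z_i$, and to $0$ otherwise. From $0$, let it move to $1$ with probability $\xi\in(0,1)$, and stay at $0$ otherwise. This chain is irreducible and aperiodic, with invariant probability given by $\pi(i)=\pi(0)\xi z_i/z_1$ for $i\ge1$.

For $i\ge1$,

$$PV(i)=V(i)-c'V(i)^\alpha+(1-z_{i+1}/z_i).$$

The last term is at most $K/w_i=KV(i)^{\alpha-1}$. Hence (1) holds with a finite set $C$. Since $V(i)>v(u)$ implies $u_i<u$, (22) gives $\pi(V>v(u))\le K\xi u$, with $K$ independent of $\xi$. So $v$ is an envelope once $\xi$ is small enough.

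Started from $x$, the chain is at most $x+n$ at time $n$. By (22),

$$\|P^n(x,\cdot)-\pi\|_{V^\eta}\ge\sum_{i>x+n}\pi(i)V(i)^\eta\ge K^{-1}\int_0^{u_{x+n+1}}v^\eta .$$

Because $v$ is nonincreasing, it suffices to show that $u_{x+n+1}/\varepsilon(\gamma n)$ is bounded away from $0$.

Let $\chi(u)=\log(\Psi(u)/u)$. Then

$$T(u_k)=T(u_1)+\int_{u_k}^{u_1}w\,d\log\Psi-\int_{u_k}^{u_1}w\,d\chi .$$

The first integral is at most $\sum_{i<k}w_{i+1}|\log(1-c'/w_i)|$, and the terms of this sum tend to $c'<\gamma$. If $\alpha\le0$, then $\chi$ is nondecreasing and the second integral is nonnegative. If $\alpha>0$, then $\chi$ is nonincreasing and $v^\alpha\le e^\chi\le Kv^\alpha$, so

$$-\int_{u_k}^{u_1}w\,d\chi\le-\int_{u_k}^{u_1}e^{\chi(1-\alpha)/\alpha}\,d\chi\le Kw_k .$$

In both cases there is $K_1>0$ such that $T(u_k)\le\gamma(k+K_1w_k)$ for all $k$.

For large $n$, let $k$ be the largest index with $k+K_1w_k\le n$. Then $u_k\ge\varepsilon(\gamma n)$ and $n-k<1+K_1w_{k+1}\le Kw_k$. By (22),

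$$\log\frac{u_k}{u_{x+n+1}}\le\frac{K(x+n+1-k)}{w_k}\le K(1+x),$$

which is the required bound. $\square$

Taking $v(u)=u^{-1/\theta}$ shows that the order in (5) is attained for every $\theta>\max(\alpha,0)$. Taking the envelope used for Corollary 3.3(c), with $\gamma$ close to $c$, shows that the constant in (20) is best possible.

The exceptional null set in (5) cannot be removed when $\theta>1$. To see this, add to the chain above the transient states $*,-1,-2,\dots$. Let $-k$ move to $-k+1$, and let $*$ move to $-k$ with probability proportional to $k^{-p-1}/\log^2(k+1)$. Put $V(*)=1$ and $V(-k)=1+(Ak)^p$ with $A>c/p$. Then (D) still holds with a finite $C$ and the same $\pi$. But $d_n(*)\ge K^{-1}n^{-p}/\log^2n$ for large $n$, which is not $O(n^{-p\theta})$.

### 4.1. A converse

Every polynomial bound on the averaged distance can be obtained from Theorem 3.2 with a suitable test function.

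**THEOREM 4.2.** *Suppose $P$ is $\psi$-irreducible and aperiodic with invariant probability $\pi$, and let $\rho>0$. The following are equivalent.*

(i) $\int\pi(dx)\|P^n(x,\cdot)-\pi\|=O(n^{-\rho})$.

(ii) *On some full absorbing set,* (D) *holds for some $\alpha<1$ and some $V$ with $\pi(V^{1-\alpha}>r)=O(r^{-\rho})$.*

**PROOF.** That (ii) implies (i) follows from Theorem 3.2(i) with $w(u)=Ku^{-1/\rho}$.

Assume (i). Let $\sigma_C$ and $\tau_C$ be the first times $n\ge0$ and $n\ge1$, respectively, at which $X_n\in C$. By Theorem 11.1.4 and Proposition 11.3.8 of Meyn and Tweedie (1993), there is a petite set $C$ with $\psi(C)>0$ and $\sup_{x\in C}\mathsf E_x\tau_C<\infty$.

Put $t_n=\mathsf P_\pi(\sigma_C>n)$, which decreases to $0$. If $\sigma_C>3n$, the chain avoids $C$ during both $[0,n]$ and $[2n,3n]$. The Markov property at time $n$ therefore gives

$$t_{3n}\le t_n^2+\pi(d_n).$$

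For large $n$ this implies $(3n)^\rho t_{3n}\le\frac12n^\rho t_n+K$. Hence $t_n=O(n^{-\rho})$.

Let $p=\min(1,\rho/2)$, $\alpha=1-1/p\le0$, $Z=(1+\sigma_C)^p$ and $V(x)=\mathsf E_xZ$. On $C$ we have $V=1$, and $PV(x)=\mathsf E_x\tau_C^p$ is bounded. At points outside $C$ where $V$ is finite, concavity and Jensen's inequality give

$$PV(x)=\mathsf E_x\sigma_C^p\le V(x)-p\,\mathsf E_xZ^\alpha\le V(x)-pV(x)^\alpha .$$

So (1) holds on $\{V<\infty\}$. This set is absorbing and nonempty, and hence full. Finally, since $\rho/p>1$,

$$y\,\pi(V>2y)\le\pi\big((V-y)^+\big)\le\mathsf E_\pi(Z-y)^+=O(y^{1-\rho/p}).$$

This is the tail bound in (ii). $\square$

## 5. Examples

When the true distance is of exact order $n^{-\rho}$, a conclusion of the form (2) cannot give that order, whichever test function is used. Corollary 3.3 can.

**EXAMPLE 5.1.** Consider the independence sampler with target $\pi$ and an equivalent proposal $Q$. Let $q=dQ/d\pi$, and suppose $\pi(q\le t)=O(t^{1/r})$ as $t\to0$. Theorem 5.3 of Jarner and Roberts (2002) establishes the drift inequality for $q^{-a/r}$, with $\alpha=1-r/a$ and $C=\{q>t_0\}$, for each $a\in(r,r+1)$. Through (2) this gives every order strictly below $1/r$.

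The function $V=1+q^{-a/r}$ satisfies (1) with the same $\alpha$, and $\pi(V>y)=O(y^{-1/a})$. Choosing $a\ge1$, Corollary 3.3(a) gives $\|P^n(x,\cdot)-\pi\|=O(n^{-1/r})$ for every $x$. This chain is reversible, and such rates can also be reached through weak Poincaré inequalities; see Andrieu, Lee, Power and Wang (2022a).

**EXAMPLE 5.2.** The guided walk of Gustafson (1998) is a nonreversible chain on $\mathbb R\times\{-1,1\}$. Let $\varphi$ be a probability density on $\mathbb R$. From $(x,\sigma)$, draw $Z$ uniformly from $[0,1]$. Move to $(x+\sigma Z,\sigma)$ with probability $\min\{1,\varphi(x+\sigma Z)/\varphi(x)\}$, and otherwise move to $(x,-\sigma)$. The invariant probability $\pi$ is the product of $\varphi(x)\,dx$ and the uniform law on $\{-1,1\}$.

For the continuous-time analogue, the Zig-Zag process, Vasdekis and Roberts (2022) obtain all orders strictly below a threshold set by a pointwise bound on $(\log\varphi)'$. In the next result the pointwise exponent $\kappa$ may be arbitrarily small, and it has no effect on the order.

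**PROPOSITION 5.3.** *Let $\varphi$ be positive and continuous. Suppose that, for some $\kappa>0$, the function $|x|^\kappa\varphi(x)$ is eventually nonincreasing in $|x|$ on each half line. Suppose also that $\int_{|y|>r}\varphi(y)\,dy=O(r^{-\rho})$ for some $\rho>0$. Let $f(y,\sigma)=(1+|y|)^a$ with $0\le a<\rho$. Then, for every starting state $z$,*

$$\|P^n(z,\cdot)-\pi\|_f=O(n^{a-\rho}).$$

*If $\int_{|y|>r}\varphi(y)\,dy\asymp r^{-\rho}$, the distance is of exact order $n^{a-\rho}$.*

**PROOF.** Acceptance probabilities are bounded below on compact sets, and steps may be arbitrarily short. On any compact interval far enough from the origin, outward proposals are rejected with probability bounded below. So, from a given compact set and for every large $k$, the chain lies at time $k$ in a fixed interval of the left tail and faces right, with probability bounded below uniformly in the starting point. A fixed number of further accepted steps gives a density bounded below on $[0,1]\times\{1\}$. Hence the chain is $\psi$-irreducible and aperiodic, and compact sets are small.

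Choose $0<p<\min(1,\kappa/2)$ and set

$$V(x,\sigma)=\begin{cases}1+|x|^p,&\sigma x\le0,\\ 1+2|x|^p,&\sigma x>0.\end{cases}$$

Let $|x|$ be large. Inward proposals are always accepted, so $PV-V\le-\frac p2|x|^{p-1}$ when $\sigma x<0$.

When $\sigma x>0$, acceptance raises $V$ by at most $2pZ|x|^{p-1}$, and rejection lowers it by $|x|^p$. The rejection probability is at least

$$1-\mathsf E(1+Z/|x|)^{-\kappa}\sim\frac\kappa{2|x|}.$$

Hence $PV-V\le(p-\kappa/2+o(1))|x|^{p-1}$. It follows that (D) holds with $\alpha=1-1/p<0$ and $C$ compact.

The function $v(u)=Ku^{-p/\rho}$ is an envelope, and it gives $\varepsilon(t)=O(t^{-\rho})$. By (13) with $\eta=a/p$,

$$\|\mu P^n-\pi\|_f\le KA(n+1)^{a-\rho}\qquad\text{whenever }\mu\le A\pi .$$

Start the chain at $z=(x,\sigma)$, and let $\tau$ be the time of the first accepted move. Then $\tau$ has a geometrically bounded tail, and the position equals $x$ before time $\tau$. Given $\tau=k$, the state at time $k$ has a density that is bounded and compactly supported, uniformly in $k$. Its law is therefore at most $A\pi$ for some $A=A(z)$. Conditioning on $\tau$ gives the upper bound.

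For the lower bound, the position at time $n$ is at most $|x|+n$ in absolute value. So the distance is at least $\int_{|y|>|x|+n}(1+|y|)^a\varphi(y)\,dy$. $\square$
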